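# Path controllability of forward-backward stochastic difference systems with fewer controls than states

Claude

*Autonomous unpublished manuscript*

**Abstract**: We ask which trajectories the backward state of a controlled forward-backward stochastic difference system (FBSΔS) can be made to follow. The systems are those of Ji and Liu, with an $n$-dimensional backward state, $r$ unconstrained controls and a $d$-dimensional noise. Deterministic linear systems need $r\ge n$ to follow arbitrary paths over long horizons. Here one control can suffice, if the last $\ell$ values of the path are not prescribed. Among fully coupled monotone linear systems with constant coefficients, almost every system can follow every adapted square integrable path on every horizon if $n\le r(d+1)^\ell$, and none can otherwise. With one more free step, the positive result extends to Lipschitz monotone systems that differ from the linear one by a term of small linear growth. For partially coupled systems with an uncontrolled forward equation and a generator affine in $(z,u)$ with constant matrices, we obtain rank criteria and a normal maximum principle under convex pathwise constraints.

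**Keywords**: forward-backward stochastic difference equations; path controllability; monotone condition; rank condition; state constraints

## 1 Introduction

A basic rule of control theory says that one needs as many instruments as targets. It goes back to Tinbergen [14]. A deterministic linear system may be steered to any single point by one control, but prescribing $n$ outputs over arbitrarily long horizons takes at least $n$ controls. See Brockett and Mesarović [3], Aoki [1], and Zamorano and Zuazua [17]. Hughes Hallett, Di Bartolomeo and Acocella [7] observed that, in forward-looking models, announcements of future policy can strengthen the instruments. For stochastic systems, exact controllability was studied through backward equations by Peng [13] and later in [15], [11]. Discrete time criteria are due to Xu and Zhang [16] and Zuo [18]. These stochastic results concern the state at the endpoints of the time interval.

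Ji and Liu [8] proved a maximum principle for systems governed by forward-backward stochastic difference equations (FBSΔEs). Their work has been extended in [12] and [4]. In this paper we ask which trajectories the controls of such a system can produce. We have not found this question in the literature. The system is

$$
\begin{cases}
\Delta X_t=b(t,X_t,Y_t,Z_t,u_t)+\sum_{i=1}^d\sigma_i(t,X_t,Y_t,Z_t,u_t)\Delta W^i_t,\\
\Delta Y_t=-f(t+1,X_{t+1},Y_{t+1},Z_{t+1},u_{t+1})+Z_t\Delta W_t+\Delta N_t,\\
X_0=x_0,\qquad Y_T=y_T.
\end{cases}\tag{1.1}
$$

Here $\Delta V_t=V_{t+1}-V_t$, $Y_t\in\mathbb R^n$, $u_t\in\mathbb R^r$, and $N$ is a martingale strongly orthogonal to $W$. As in [8], there are two cases.

*Problem 1 (partially coupled system).* The coefficients $b,\sigma$ do not depend on $(y,z)$. Given an adapted process $\eta$, find $u$ such that $Y_t=\eta_t$ for $0\le t\le T-\ell$.

*Problem 2 (fully coupled system).* Do the same when $b,\sigma$ depend on $(y,z)$ and the monotone condition of [8] holds.

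We call $\ell$ the lead. A small example shows why the classical rule fails. Take $n=2$, $r=d=1$, $y_T=0$ and $f=-y+(u,z_1)^*$, where $z_1$ is the first entry of $z$ and $Z_T=0$. For $t\le T-2$,
$$Y_t=\big(\mathbb E[u_{t+1}|\mathcal F_t],\ \mathbb E[u_{t+2}\Delta W_{t+1}|\mathcal F_t]\big)^*.$$
The scalar control $u_t=\eta^1_{t-1}+\eta^2_{t-2}\Delta W_{t-1}$ therefore produces both coordinates of an arbitrary target $\eta$.

Our main result shows that this behavior is typical and finds the exact lead. For almost every monotone linear system with constant coefficients, the least lead that works for all horizons is
$$\ell_*=\max\{1,\lceil\log_{d+1}(n/r)\rceil\},$$
whatever the law of the noise. No system of this class does better (Theorem 4.3). For almost every linear part, the lead $\ell_*+1$ works for all Lipschitz monotone systems whose nonlinear part has small linear growth, and in particular when it is bounded. Under a stabilizability condition, the control satisfies a bound independent of the horizon (Theorem 4.5 and Corollary 4.6).

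We use two techniques. The first is to treat $Y_t+f(t,\cdot)$ as a promised value and to run the backward equation forward, with $Z$ as an additional control. Using $Z$ as a control is familiar from [13]. In the formulation of [8] it remains available after the whole path of $Y$ has been fixed (Remark 2.5). The second is to expand the system in products of noise increments. Multiplication by $1,\Delta W^1_t,\dots,\Delta W^d_t$ gives isometries with orthogonal ranges, so one process can carry $d+1$ processes. This algebraic mechanism is that of Leavitt [10] and Cuntz [6].

Section 2 sets up the model. Section 3 treats Problem 1 when the forward equation is uncontrolled and $f$ is affine in $(z,u)$ with constant matrices. Section 4 treats Problem 2.

## 2 Preliminaries and model formulation

Let $d\ge1$. The increments $\Delta W_t\in\mathbb R^d$ are independent, with mean zero and identity covariance. The filtration $\{\mathcal F_t\}$ is the completed filtration of $W$, and $\mathcal F_0$ is trivial. We write $\mathbb E_t=\mathbb E[\,\cdot\,|\mathcal F_t]$, $\|\cdot\|$ for the $L^2$ norm, and $\mathcal M^2(s,t;\mathbb R^k)$ for the adapted square integrable processes on $\{s,\dots,t\}$. A control is any $u\in\mathcal M^2(0,T;\mathbb R^r)$. The columns of $Z_t$ are $Z^i_t$, and $Z_T=0$ by convention. The constant $K$ may change from line to line.

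Put $w^0_t=1$, $w^i_t=\Delta W^i_t$ and $\mathbb E^i_t\xi=\mathbb E_t[\xi w^i_t]$. For $\xi^j\in L^2(\mathcal F_t)$ and $\xi\in L^2(\mathcal F_{t+1})$,
$$\mathbb E^i_t\sum_{j=0}^d\xi^jw^j_t=\xi^i,\qquad \mathbb E_t\Big|\sum_{j=0}^d\xi^jw^j_t\Big|^2=\sum_{j=0}^d|\xi^j|^2,\qquad \sum_{i=0}^d|\mathbb E^i_t\xi|^2\le\mathbb E_t|\xi|^2.\tag{2.1}$$
Set $G_t=Y_t+f(t,X_t,Y_t,Z_t,u_t)$ for $1\le t\le T$. The backward equation is equivalent to
$$Y_t=\mathbb E^0_tG_{t+1},\qquad Z^i_t=\mathbb E^i_tG_{t+1}\qquad(0\le t<T),\tag{2.2}$$
with $\Delta N_t=G_{t+1}-Y_t-Z_t\Delta W_t$. We therefore omit $N$ from solutions.

**Assumption 2.1.** The coefficients $b,\sigma_i,f$ are adapted and uniformly Lipschitz in $(x,y,z,u)$. Their values at zero are square integrable, as is $y_T$. The function $f(T,\cdot)$ does not depend on $z$.

Under this assumption the partially coupled system has a unique solution, by recursion. For the fully coupled system we take $X_t\in\mathbb R^n$ and write $\lambda=(x,y,z)$ and $A=(-f,b,\sigma)$.

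**Assumption 2.2.** There is $\alpha>0$ such that, almost surely, for all $\lambda,\lambda',u$,
$$\langle A(t,\lambda;u)-A(t,\lambda';u),\lambda-\lambda'\rangle\le-\alpha|\lambda-\lambda'|^2.$$
At $t=0$ this is required only for $x=x'$, and at $t=T$ only for $(y,z)=(y',z')$.

The values $f(0,\cdot)$, $b(T,\cdot)$ and $\sigma(T,\cdot)$ play no role. Solvability under the monotone condition is due to [9]. We include a proof because we need a conditional estimate, for every $d$.

**Lemma 2.3.** *Let Assumptions 2.1 and 2.2 hold, and let $0\le\tau\le T$ and $\xi\in L^2(\mathcal F_\tau)$. For each control, (1.1) has a unique square integrable solution $\lambda=(X,Y,Z)$ on $\{\tau,\dots,T\}$ with $X_\tau=\xi$. Let $\lambda'$ solve the same system with data $\xi',y'_T$ and with a process $e\in\mathcal M^2$ added to $(f,b,\sigma)$. Then*
$$|G_\tau-G'_\tau|^2+\mathbb E_\tau\sum_{t=\tau}^T|\lambda_t-\lambda'_t|^2\le K\Big(|\xi-\xi'|^2+\mathbb E_\tau\Big[|y_T-y'_T|^2+\sum_{t=\tau}^T|e_t|^2\Big]\Big).\tag{2.3}$$
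*The first term is omitted if $\tau=0$. The constant $K$ depends only on $\alpha$ and the Lipschitz constant.*

**Proof.** The case $\tau=T$ is immediate. Otherwise, consider the Hilbert space of adapted square integrable pairs $(\nu_t,V_t)_{\tau\le t<T}$, where $\nu_t=(\nu^0_t,\dots,\nu^d_t)$ and $V_t=(Y_t,Z_t)$. Put $X_\tau=\xi$, $X_{t+1}=\sum_i\nu^i_tw^i_t$ and $Y_T=y_T$. Solutions are the zeros of the Lipschitz map
$$\mathcal T(\nu,V)_t=\Big((\mathbb E^i_tG_{t+1})_{i=0}^d-V_t,\ \ \nu_t-(X_t+b,\sigma_1,\dots,\sigma_d)\Big).$$
Use hats for differences between two arguments. By (2.1),
$$\mathbb E_\tau\sum_{t=\tau}^{T-1}\langle\widehat{\mathcal T}_t,(\hat\nu_t,\hat V_t)\rangle=\mathbb E_\tau\sum_{t=\tau}^{T-1}\big[\langle\hat G_{t+1},\hat X_{t+1}\rangle-\langle\hat X_t+\hat b_t,\hat Y_t\rangle-\langle\hat\sigma_t,\hat Z_t\rangle\big].$$
The terms $\langle\hat X_t,\hat Y_t\rangle$ telescope to zero, since $\hat X_\tau=\hat Y_T=0$. By Assumption 2.2, the rest is at least
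$$\alpha\,\mathbb E_\tau\sum_{t=\tau}^T|\hat\lambda_t|^2=\alpha\,\mathbb E_\tau\sum_{t=\tau}^{T-1}(|\hat\nu_t|^2+|\hat V_t|^2).$$
Hence $I-\varepsilon\mathcal T$ is a contraction for small $\varepsilon>0$, and $\mathcal T$ has a unique zero.

For the primed solution, $\mathbb E_\tau\sum_t|\mathcal T(\nu',V')_t|^2$ is bounded by the right side of (2.3). The inequality just proved and the conditional Cauchy–Schwarz inequality give the bound for $\lambda-\lambda'$. The bound for $G_\tau-G'_\tau$ follows from the Lipschitz condition. ∎

A change of control is covered by (2.3), with $|e_t|\le K|u_t-u'_t|$.

**Definition 2.4.** Let $1\le\ell\le T$. The system is *path controllable with lead $\ell$* if for every $\eta\in\mathcal M^2(0,T-\ell;\mathbb R^n)$ some control gives $Y_t=\eta_t$ a.s. for $0\le t\le T-\ell$.

**Remark 2.5.** The time index of the generator matters. Suppose that a generator $g(y)+\sum_iC_iz^i+Bu$ is evaluated at time $t$ instead of $t+1$. Then $Z^i_t=\mathbb E^i_tY_{t+1}$, so $Y$ determines $Z$. The targets $Y_0=0$ and $Y_1=y\in\mathbb R^n$ force $Bu_0=-y-g(0)$. Prescribing two consecutive values then already requires $\operatorname{rank}B=n$.

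## 3 Path controllability of the partially coupled FBSΔE system

In this section Assumption 2.1 holds, $b$ and $\sigma$ do not depend on $(y,z,u)$, and
$$f(t,x,y,z,u)=g(t,x,y)+\sum_{i=1}^dC_iz^i+Bu.\tag{3.1}$$
The matrices $C_i,B$ are constant, and the $z$-term is absent at time $T$. The function $g$ may be random and nonlinear. Define increasing subspaces by
$$\mathcal R_0=\{0\},\qquad \mathcal R_{j+1}=\operatorname{Im}B+\sum_{i=1}^dC_i\mathcal R_j.$$
For $d=1$, $\mathcal R_\ell$ is the range of the Kalman matrix $[B,C_1B,\dots,C_1^{\ell-1}B]$ of the pair $(f_z,f_u)$.

**Lemma 3.1.** *Suppose $\mathcal R_\ell=\mathbb R^n$. Let $u^\circ$ be a control with state $(Y^\circ,Z^\circ)$, and let $\delta\in\mathcal M^2(0,T-\ell;\mathbb R^n)$ be extended by zero to all other times. There is a control $u$ with $Y=Y^\circ+\delta$ and*
$$\|u_t-u^\circ_t\|+\|Z_t-Z^\circ_t\|\le K\sum_{s=t-\ell}^t\|\delta_s\|,\qquad 0\le t\le T.\tag{3.2}$$
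*The constant $K$ depends only on $B$, the $C_i$, $\ell$ and the Lipschitz constant of $g$. If the increments are identically distributed, $u$ can be chosen so that (3.2) holds almost surely with $|\cdot|$ in place of $\|\cdot\|$. In that case $K$ also depends on their law.*

**Proof.** Using a basis adapted to $\mathcal R_1\subset\dots\subset\mathcal R_\ell$, choose matrices $F_u,F_1,\dots,F_d$ such that
$$BF_u+\sum_{i=1}^dC_iF_i=I,\qquad F_i\mathcal R_j\subset\mathcal R_{j-1}\quad(1\le j\le\ell).$$
Put $\Phi_t=\sum_{i=1}^dw^i_tF_i$ and
$$a_t=\delta_t+g(t,X_t,Y^\circ_t+\delta_t)-g(t,X_t,Y^\circ_t),$$
so that $|a_t|\le K|\delta_t|$. Define $e_0=0$ and $e_{t+1}=\Phi_te_t+\delta_t-a_{t+1}$. Then
$$e_t=\sum_{s=1}^t\Phi_{t-1}\cdots\Phi_s(\delta_{s-1}-a_s).\tag{3.3}$$
A product of $\ell$ factors $\Phi$ vanishes, and a product of $\ell-1$ factors has range in $\mathcal R_1$. Since $\delta_{s-1}-a_s=0$ for $s>T-\ell+1$, we get $e_T\in\mathcal R_1$. Hence $F_ie_T=0$.

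Set $Y=Y^\circ+\delta$, $Z^i=Z^{\circ,i}+F_ie$ and $u=u^\circ+F_ue$. For $1\le t\le T$,
$$G_t-G^\circ_t=a_t+e_t=\delta_{t-1}+\Phi_{t-1}e_{t-1}.$$
By (2.1), these processes satisfy (2.2). Only the terms with $s>t-\ell$ survive in (3.3), and (2.1) gives (3.2).

For the last claim, consider the map $\psi\mapsto(\mathbb E[\psi w^j_t])_{j=0}^d$ on bounded Borel functions of $\Delta W_t$. It is onto $\mathbb R^{d+1}$, because the $w^j_t$ are linearly independent. For $1\le i\le d$, choose bounded $\psi^i_t=\psi^i(\Delta W_t)$ with $\mathbb E[\psi^i_tw^j_t]=1_{i=j}$. Repeat the construction with $\Phi_t=\sum_i\psi^i_tF_i$. Equation (2.2) still holds, and the factors in (3.3) are now uniformly bounded. ∎

**Theorem 3.2.** *The system (3.1) is path controllable with lead $\ell$ for every $g$, every $y_T$ and every $T\ge\ell$ if and only if $\mathcal R_\ell=\mathbb R^n$.*

**Proof.** Sufficiency follows from Lemma 3.1. For necessity take $g=-y$ and $y_T=0$. Backward induction in (2.2) gives $G_t\in\mathcal R_{T-t+1}$. Hence $Y_{T-\ell}\in\mathcal R_\ell$ for every control. ∎

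For a fixed linear generator $g=(C_0-I)y$, the matrix $C_0$ can help. Let
$$\mathcal S_0=\{0\},\qquad\mathcal S_{j+1}=\operatorname{Im}B+\sum_{i=0}^dC_i\mathcal S_j.$$
The condition $\mathcal S_\ell=\mathbb R^n$ is the rank condition for controllability at a single time, as in [13], [16]. The next theorem identifies what must be added to control the whole path.

**Theorem 3.3.** *Let $g=(C_0-I)y$ and $y_T=0$.*

*(a) The system is path controllable with lead $\ell$ for every $T\ge\ell$ if and only if $\mathcal S_\ell=\mathbb R^n$ and $\operatorname{rank}[B,C_1,\dots,C_d]=n$.*

*(b) The targets can be attained with $\mathbb E\sum_t(|u_t|^2+|Z_t|^2)\le K\,\mathbb E\sum_t|\eta_t|^2$, where $K$ is independent of $T$, if and only if $\mathcal S_\ell=\mathbb R^n$ and some symmetric matrix $Q>0$ satisfies*
$$BB^*+\sum_{i=1}^dC_iQC_i^*>Q.\tag{3.4}$$

**Proof.** (a) As above, $Y_{T-\ell}\in\mathcal S_\ell$ for every control. If $T>\ell$, the targets $\eta_0=y$ and $\eta_1=0$ give $y=\mathbb E[Bu_1+\sum_{i\ge1}C_iZ^i_1]$. Both conditions are therefore necessary.

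Conversely, choose $F_u,F_i$ with $BF_u+\sum_{i\ge1}C_iF_i=I$, and put $\Phi_t=\sum_{i\ge1}w^i_tF_i$. Define
$$e_0=0,\qquad e_{t+1}=\Phi_te_t+\eta_t-C_0\eta_{t+1}\quad(t<T-\ell).\tag{3.5}$$
For $t\le T-\ell$ set $Y_t=\eta_t$, $Z^i_t=F_ie_t$ and $u_t=F_ue_t$. For $t>T-\ell$, use fixed linear maps to decompose successively
$$Y_{t-1}+Z_{t-1}\Delta W_{t-1}=C_0Y_t+\sum_{i\ge1}C_iZ^i_t+Bu_t,\qquad Y_t,Z^i_t\in\mathcal S_{T-t}.$$
This is possible because the left side lies in $\mathcal S_{T-t+1}$. It ends with $Y_T=0$ and $Z_T=0$. We have $G_{t+1}=Y_t+Z_t\Delta W_t$ at every step, so (2.2) holds.

(b) Suppose (3.4) holds, and call its left side $\widetilde Q$. Take $F_u=B^*\widetilde Q^{-1}$ and $F_i=QC_i^*\widetilde Q^{-1}$ in (a). For some $\kappa<1$,
$$\sum_{i\ge1}F_i^*Q^{-1}F_i\le\widetilde Q^{-1}\le\kappa Q^{-1}.$$
By (2.1), $\Phi_t$ contracts the norm $\|Q^{-1/2}\cdot\|$ of $\mathcal F_t$-measurable vectors by the factor $\sqrt\kappa$. Then (3.5) gives $\sum_t\|e_t\|^2\le K\sum_t\|\eta_t\|^2$. The last $\ell$ steps change only the constant.

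Now suppose the uniform bound holds. By (a), we may define $V_0=0$ and
$$V_{j+1}=\Big(BB^*+\sum_{i\ge1}C_i(I+V_j)^{-1}C_i^*\Big)^{-1}.$$
The sequence is increasing, and the least squares formula gives
$$\langle V_{j+1}\gamma,\gamma\rangle=\min\Big\{|u|^2+\sum_{i\ge1}\langle(I+V_j)z^i,z^i\rangle:\ Bu+\sum_{i\ge1}C_iz^i=\gamma\Big\}.$$
Take $T=j+\ell$ and the target $(y,0,\dots,0)$. For $1\le t\le j$, this formula and (2.1) yield
$$\mathbb E\langle V_{j-t+1}G_t,G_t\rangle\le\mathbb E(|u_t|^2+|Z_t|^2)+\mathbb E\langle V_{j-t}G_{t+1},G_{t+1}\rangle.$$
Sum over $t$ and use $y=\mathbb EG_1$ to get $\langle V_jy,y\rangle\le K|y|^2$. Hence $V_j$ converges to some $V>0$. For $Q=(I+V)^{-1}$, the left side of (3.4) equals $V^{-1}$, which exceeds $Q$. ∎

Lemma 3.1 also allows pathwise constraints in the optimization problem of [8]. Let
$$J(u)=\mathbb E\Big[\sum_{t=0}^{T-1}l(t,X_t,Y_t,Z_t,u_t)+h(X_T)\Big].$$
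As in [8], assume that $g,l,h$ are adapted, square integrable at zero, and continuously differentiable with bounded derivatives. Put $l(T,\cdot)=0$. Let $\mathcal K_t\subset\mathbb R^n$, $0\le t\le T-\ell$, be nonempty closed convex sets. Their interiors may be empty.

**Theorem 3.4.** *Suppose $\mathcal R_\ell=\mathbb R^n$. Let $\bar u$ minimize $J$ subject to $Y_t\in\mathcal K_t$ a.s. for $0\le t\le T-\ell$. There is a unique $\mu\in\mathcal M^2(0,T-\ell;\mathbb R^n)$, extended by zero, such that the solution of*
$$\Delta k_t=g_y^*(t)k_t+l_y(t)+\mu_t+\sum_{i=1}^d\big(C_i^*k_t+l_{z^i}(t)\big)\Delta W^i_t,\qquad k_0=0,$$
*satisfies $B^*k_t+l_u(t)=0$ for $0\le t\le T$. Derivatives are taken along the optimal trajectory. Moreover, $\mu_t$ lies a.s. in the normal cone of $\mathcal K_t$ at $\bar Y_t$.*

**Proof.** We use exact penalization [5]. Let $\mathcal K\subset\mathcal M^2(0,T-\ell;\mathbb R^n)$ be the set of paths satisfying the constraints. Given $u$, apply Lemma 3.1 to move its path $Y^u$ to the projection of $Y^u$ on $\mathcal K$. Since $l$ is Lipschitz, there is a constant $c$ with
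$$J(\bar u)\le J(u)+c\operatorname{dist}(Y^u,\mathcal K)\quad\text{for all }u.$$

By backward induction and dominated convergence, $(Y,Z,G,J)$ has Gâteaux derivatives $(Y',Z',G',J')$ at $\bar u$. They are linear and continuous in the direction $v$. The continuous convex function
$$v\mapsto J'+c\operatorname{dist}(\bar Y+Y',\mathcal K)$$
has nonnegative directional derivatives at $0$, so it is minimal there. The subdifferential chain rule gives $\mu$ in the normal cone of $\mathcal K$ at $\bar Y$ such that $J'+\mathbb E\sum_t\langle\mu_t,Y'_t\rangle=0$ for all $v$. Projection on $\mathcal K$ acts pointwise, so the normal cone condition holds pointwise.

For any $\mu$, (2.2) gives
$$\mathbb E\langle k_{t+1},G'_{t+1}\rangle=\mathbb E\big[\langle k_t,G'_t-Bv_t\rangle+\langle l_y(t)+\mu_t,Y'_t\rangle+\langle l_z(t),Z'_t\rangle\big],$$
where the first term on the right is zero for $t=0$. Summing and using $G'_T=Bv_T$, we obtain
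$$J'+\mathbb E\sum_t\langle\mu_t,Y'_t\rangle=\mathbb E\sum_{t=0}^T\langle B^*k_t+l_u(t),v_t\rangle.$$
This proves existence. The difference of two multipliers is orthogonal to every $Y'$. It vanishes by Theorem 3.2, applied to the linearized equation. ∎

## 4 Path controllability of the fully coupled FBSΔE system

The control may now enter all coefficients. We begin with linear systems
$$A(t,\lambda;u)=\mathbf A\lambda+\mathbf Bu,\tag{4.1}$$
where $z=0$ at time $T$. Write $\theta=(\mathbf A,\mathbf B)$, and let $\Theta$ be the open set on which $\mathbf A+\mathbf A^*<0$. Assumptions 2.1 and 2.2 hold for $\theta\in\Theta$.

Put $D=d+1$. For a word $m=m_1\cdots m_h$ in the letters $0,\dots,d$, write $|m|=h$ and $w^m_s=w^{m_1}_s\cdots w^{m_h}_{s+h-1}$. Consider the finite linear system
$$
\begin{aligned}
X(m0)&=X(m)+b(m), & X(mi)&=\sigma_i(m),\\
Y(m)&=G(m0), & Z^i(m)&=G(mi),
\end{aligned}
\qquad |m|<T,\ 1\le i\le d,\tag{4.2}
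$$
with $X(\emptyset)=0$, and $Y(m)=0$, $Z(m)=0$ for $|m|=T$. Here $b(m),\sigma_i(m),f(m)$ are the linear coefficients evaluated at $(X(m),Y(m),Z(m),u(m))$, and $G=Y+f$.

This system is square. Call $\theta$ *regular* for the horizon $T$ if it is uniquely solvable. For regular $\theta$, define
$$M_T(\theta):\ (u(m))_{|m|\le T}\mapsto(Y(m))_{|m|\le T-\ell}.$$
Using the horizon $\ell-1$, define also
$$\Gamma_\ell(\theta):\ (u(m))_{|m|\le\ell-1}\mapsto G(\emptyset).$$
The entries of these matrices are rational in $\theta$. They do not depend on the law of the noise.

**Lemma 4.1.** *Every $\theta\in\Theta$ is regular for all horizons. If $M_\ell(\theta),\dots,M_T(\theta)$ are onto, then (4.1) is path controllable with lead $\ell$ on the horizon $T$. If $M_T(\theta)$ is not onto, the attainable paths lie in a proper closed affine subspace.*

**Proof.** By linearity we may take $x_0=0$ and $y_T=0$. Let $\mathcal N_0=\mathbb R$, and for $s\ge1$ let
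$$\mathcal N_s=\{\xi\in L^2(\mathcal F_s):\ \mathbb E^i_{s-1}\xi=0,\ 0\le i\le d\}.$$
By (2.1), $L^2(\mathcal F_{t+1})$ is the orthogonal sum of $\mathcal N_{t+1}$ and the spaces $L^2(\mathcal F_t)w^i_t$. Hence each $\xi\in L^2(\mathcal F_t)$ has a unique orthogonal expansion
$$\xi=\sum_{s=0}^t\ \sum_{|m|=t-s}\xi(s,m)w^m_s,\qquad\xi(s,m)\in\mathcal N_s.$$
Multiplication by $w^i_t$ appends the letter $i$. For $\xi\in L^2(\mathcal F_{t+1})$ and $s\le t$, we have $(\mathbb E^i_t\xi)(s,m)=\xi(s,mi)$.

The forward equation and (2.2) therefore split into one copy of (4.2) for each $s$. This copy has horizon $T-s$, and its unknowns have entries in $\mathcal N_s$. The copy $s=0$ and the uniqueness in Lemma 2.3 give regularity. For $s\le T-\ell$, the prescribed components of $Y$ are $M_{T-s}(\theta)u(s,\cdot)$. Targets have no components with $s>T-\ell$. Both remaining claims follow. ∎

**Lemma 4.2.** *(a) If $n\le rD^\ell$ and $T\ge\ell$, then $M_T(\theta)$ is onto outside a proper algebraic set of parameters.*

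*(b) If $n\le r(1+D+\dots+D^{\ell-1})$, the same holds for $\Gamma_\ell(\theta)$.*

**Proof.** The maximal minors are rational in $\theta$. In each case it is therefore enough to find one regular $\theta$ for which the matrix is onto. This $\theta$ need not be monotone. By leaving some controls unused, we may assume $r\le n$.

Consider the forest of pairs $(j,m)$, where $1\le j\le r$ and $m$ is a word. Its roots are the pairs $(j,\emptyset)$, and the children of $(j,m)$ are $(j,im)$, $0\le i\le d$. List the pairs by increasing word length. Let $\mathcal I$ consist of the first $q$ pairs, where $r\le q\le n$. Put $u=0$ on words longer than the horizon, and define
$$\varphi(m')=\big(u^j(m'm)\big)_{(j,m)\in\mathcal I},$$
padded with zeros to a vector in $\mathbb R^n$. Each element of $\mathcal I$ is a root or has its parent in $\mathcal I$. So there are constant matrices $B,C_0,\dots,C_d$ with
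$$\varphi(m')=Bu(m')+\sum_{i=0}^dC_i\varphi(m'i).\tag{4.3}$$

For (b), take $q=n$. All words in $\mathcal I$ have length at most $\ell-1$. Choose $b=0$, $\sigma=0$ and
$$f=(C_0-I)y+\sum_{i\ge1}C_iz^i+Bu.$$
Then (4.2) is uniquely solvable, with $G=\varphi$. The entries of $G(\emptyset)$ are $n$ distinct coordinates of $u$, so $\Gamma_\ell$ is onto.

For (a), take $q=\max\{r,\lceil(n-r)/d\rceil\}$. Then $q\le n$ and $q\le r(D^\ell-1)/d$, so the words in $\mathcal I$ again have length at most $\ell-1$. Call a pair a *leaf* if it lies outside $\mathcal I$ and its parent lies in $\mathcal I$. There are
$$qD-(q-r)=r+qd\ge n$$
leaves, each of length at most $\ell$. Select a set $\mathcal L$ of $n$ leaves. There are $n\times n$ matrices $H_0,\dots,H_d$ with
$$\sum_{i=0}^dH_i\varphi(m'i)=\big(u^j(m'm)\big)_{(j,m)\in\mathcal L}.$$
No leaf is an ancestor of another. Hence the pairs $(j,m'm)$ with $(j,m)\in\mathcal L$ and $|m'|\le T-\ell$ are all distinct. Their words have length at most $T$, so the map
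$$u\mapsto\Big(\sum_{i=0}^dH_i\varphi(m'i)\Big)_{|m'|\le T-\ell}\tag{4.4}$$
is onto. It stays onto when a small multiple of $I$ is added to $H_0$. We may thus assume that $H_0$ is invertible.

We now use the full coupling to realize (4.4) as $M_T$. Put $p=H_0^{-1}(y-\sum_{i\ge1}H_iz^i)$, and take
$$b=y-p-x,\qquad\sigma=0,\qquad f=x-y+C_0p+\sum_{i\ge1}C_iz^i+Bu.$$
For any solution of (4.2), let
$$\chi=G-X=C_0p+\sum_{i\ge1}C_iZ^i+Bu.$$
The forward equations give $X(m0)=Y(m)-p(m)$ and $X(mi)=0$ for $i\ge1$. The backward equations then give $p(m)=\chi(m0)$ and $Z^i(m)=\chi(mi)$. Also $\chi(m)=Bu(m)$ for $|m|=T$. By (4.3), $\chi=\varphi$, and consequently
$$Y(m)=\sum_{i=0}^dH_i\varphi(mi).$$
This determines $Y$, $Z$ and $X$. So the square system is uniquely solvable, and $M_T$ is the map (4.4). ∎

**Theorem 4.3.** *Fix $n,r,d,\ell\ge1$.*

*(a) Suppose $n\le r(d+1)^\ell$. For Lebesgue almost every $\theta\in\Theta$, the system (4.1) is path controllable with lead $\ell$ for every $T\ge\ell$, every noise and all data $x_0,y_T$.*

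*(b) Suppose $n>r(d+1)^\ell$, $T\ge\ell$ and $(d+1)^{T-\ell+1}\ge n$. Then no $\theta\in\Theta$ gives a system that is path controllable with lead $\ell$. The attainable paths are not even dense.*

*(c) Let the coefficients satisfy Assumptions 2.1 and 2.2 and differ from (4.1) by at most $\rho_t$ in absolute value, where $\rho\in\mathcal M^2$. Then (b) remains true. If each increment takes finitely many values, (a) remains true as well.*

**Proof.** (a) Remove the countably many algebraic sets given by Lemma 4.2(a), and apply Lemma 4.1.

(b) The matrix $M_T$ has $n(D^{T-\ell+1}-1)/d$ rows and $r(D^{T+1}-1)/d$ columns. The difference is
$$\frac{D^{T-\ell+1}(n-rD^\ell)-(n-r)}{d}>0.$$
So $M_T$ is not onto, and Lemma 4.1 applies.

(c) By (2.3), the paths of the two systems under the same control stay within a distance independent of that control. A bounded neighborhood of a proper closed affine subspace is not dense, which gives (b). For finitely valued increments, the path space is finite dimensional. Compose the nonlinear map $u\mapsto Y$ with a right inverse of the linear one. The result is a continuous bounded perturbation of the identity, which is onto by Brouwer's theorem. ∎

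For general noise the path space is infinite dimensional, so we apply Brouwer's theorem separately along each history.

**Lemma 4.4.** *Let $\Psi(\omega,v)\in\mathbb R^n$ be $\mathcal F_t$-measurable in $\omega$ and continuous in $v\in\mathbb R^n$. Suppose $|\Psi(v)-v|\le\frac12|v|+c$, where $c\ge0$ is finite and $\mathcal F_t$-measurable. Then some $\mathcal F_t$-measurable $v$ satisfies $\Psi(v)=0$ and $|v|\le2c$.*

**Proof.** For each $\omega$, the map $v\mapsto v-\Psi(v)$ sends the ball of radius $2c$ into itself, so it has a fixed point. Filippov's selection theorem [2, Section 8.2] states that a Carathéodory equation which is solvable in a measurable closed-valued set has a measurable solution there. ∎

We use the following conditions on $\theta$. In them, $b,\sigma_i,f$ and their derivatives refer to (4.1).

**(H1)** $\operatorname{rank}[f_z,f_u]=n$.

**(H2)** $\Gamma_\ell(\theta)$ is onto.

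Under (H1) there are linear maps $F:(x,\gamma)\mapsto(z,u)$ with $f_xx+f_zz+f_uu=\gamma$. For such a map, define linear maps on $\mathbb R^{2n}$ by
$$P_0(x,\gamma)=(x+b(x,0,z,u),\,0),\qquad P_i(x,\gamma)=(\sigma_i(x,0,z,u),\,z^i)\quad(1\le i\le d).$$

**(H3)** For some such $F$ and some symmetric $\Pi>0$, we have $\sum_{i=0}^dP_i^*\Pi P_i\le\Pi-I$.

Condition (H3) says that the dynamics which keep $Y$ at zero can be stabilized in mean square.

**Theorem 4.5.** *Let $\theta\in\Theta$ satisfy (H1) and (H2). There is $\varepsilon>0$, depending only on $\theta$ and $\ell$, with the following property. Let $T\ge\ell$, let the coefficients satisfy Assumptions 2.1 and 2.2, and suppose that for some nonnegative $\rho\in\mathcal M^2(0,T;\mathbb R)$,*
$$|A(t,\lambda;u)-\mathbf A\lambda-\mathbf Bu|\le\varepsilon(|\lambda|+|u|)+\rho_t.\tag{4.5}$$
*This bound concerns the components that occur in (1.1), with $z=0$ at time $T$. Then the system is path controllable with lead $\ell$.*

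*If (H3) also holds, then $\varepsilon$ and the control can be chosen so that*
$$\mathbb E\sum_{t=0}^T(|u_t|^2+|\lambda_t|^2)\le K\Big(|x_0|^2+\mathbb E|y_T|^2+\mathbb E\sum_{t=0}^{T-\ell}|\eta_t|^2+\mathbb E\sum_{t=0}^T\rho_t^2\Big),\tag{4.6}$$
*where $K$ depends only on $\theta$ and $\ell$.*

**Proof.** Put $\tau=T-\ell+1$ and assume $\varepsilon\le1$. Constants denoted by $K$ depend only on $\theta$ and $\ell$. Fix a right inverse $R$ of $[f_z,f_u]$ and a map $F$ as above, chosen according to (H3) if that condition holds.

*Step 1: the times $t<\tau$.* Set $Y_t=\eta_t$ for $t<\tau$, and start with $Z_0=0$ and $u_0=0$. Once $(Z_t,u_t)$ has been chosen, define $X_{t+1}$ by the forward equation. Also define the promised value
$$\gamma_{t+1}=\eta_t+Z_t\Delta W_t.$$
Equation (2.2) will hold at time $t$ if we arrange that $G_{t+1}=\gamma_{t+1}$.

Write $S_t=(X_t,\gamma_t)$. For $1\le t<\tau$, seek $(Z_t,u_t)=FS_t+Rv$, and put
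$$\Psi(v)=\eta_t+f(t,X_t,\eta_t,FS_t+Rv)-\gamma_t.$$
By (4.5),
$$|\Psi(v)-v|\le K\varepsilon(|v|+|S_t|)+K(|\eta_t|+\rho_t).$$
If $K\varepsilon\le\frac12$, Lemma 4.4 gives an $\mathcal F_t$-measurable zero $v_t$ with
$$|v_t|\le K(\varepsilon|S_t|+|\eta_t|+\rho_t).\tag{4.7}$$
Thus $G_t=\gamma_t$ for $1\le t<\tau$, and all variables constructed are square integrable.

*Step 2: the last $\ell$ times.* It remains to obtain $G_\tau=\gamma_\tau$ together with $Y_T=y_T$. Let $\Gamma^+$ be a right inverse of $\Gamma_\ell(\theta)$. For $v\in L^2(\mathcal F_\tau;\mathbb R^n)$, define
$$u[v]_t=\sum_{|m|=t-\tau}(\Gamma^+v)(m)\,w^m_\tau,\qquad\tau\le t\le T.$$
Then $\mathbb E_\tau\sum_t|u[v]_t|^2\le K|v|^2$. By (4.2), the linear system with this control, $X_\tau=0$ and $y_T=0$ has $G_\tau=v$.

Let $\lambda[v]$ solve the nonlinear system on $\{\tau,\dots,T\}$ with control $u[v]$ and the initial value $X_\tau$ from Step 1. Denote its value of $G_\tau$ by $G_\tau[v]$. Put
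$$\Lambda^2=\mathbb E_\tau\sum_{t=\tau}^T|\lambda_t[v]|^2,\qquad\bar\rho^{\,2}=\mathbb E_\tau\Big[|y_T|^2+\sum_{t=\tau}^T\rho_t^2\Big].$$
Regard $\lambda[v]$ as a solution of the linear system with an added error, and apply (2.3) for the linear system. Comparison with the zero solution gives
$$\Lambda\le K(|X_\tau|+|v|+\varepsilon\Lambda+\bar\rho).$$
Since $\Lambda$ is a.s. finite, for small $\varepsilon$ we obtain
$$\Lambda\le K(|X_\tau|+|v|+\bar\rho).\tag{4.8}$$
Comparison with the linear solution for which $G_\tau=v$ now gives
$$|G_\tau[v]-v|\le K\varepsilon|v|+K(|X_\tau|+\bar\rho).\tag{4.9}$$

Next apply (2.3) for the nonlinear system. There is a constant $L$ such that $|G_\tau[v]-G_\tau[v']|\le L|v-v'|$ a.s., for all $v,v'\in L^2(\mathcal F_\tau)$. Extension from rational vectors gives a version of $v\mapsto G_\tau[v]$ that is Lipschitz on $\mathbb R^n$ and satisfies (4.9). The same inequality, with $v$ random and $v'$ rational, shows that random $v$ may be substituted into this version.

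For small $\varepsilon$, Lemma 4.4 applies to $G_\tau[v]-\gamma_\tau$. It gives an $\mathcal F_\tau$-measurable $v$ with
$$G_\tau[v]=\gamma_\tau,\qquad|v|\le K(|S_\tau|+\bar\rho).\tag{4.10}$$
The processes of Steps 1 and 2 together solve (1.1). By uniqueness, they are the state of the control we have constructed. This proves path controllability.

*Step 3: the uniform bound.* By (4.5) and (4.7), for $1\le t<\tau$,
$$S_{t+1}=\sum_{i=0}^dw^i_t(P_iS_t+\zeta^i_t),\qquad|\zeta^i_t|\le K(\varepsilon|S_t|+|\eta_t|+\rho_t),$$
with $\mathcal F_t$-measurable $\zeta^i_t$. Under (H3) and for small $\varepsilon$, (2.1) and Young's inequality give
$$\mathbb E_t\langle\Pi S_{t+1},S_{t+1}\rangle\le\langle\Pi S_t,S_t\rangle-\tfrac12|S_t|^2+K(|\eta_t|^2+\rho_t^2).$$
Also $\mathbb E|S_1|^2\le K(|x_0|^2+|\eta_0|^2+\rho_0^2)$. Summation bounds $\sum_{t=1}^\tau\mathbb E|S_t|^2$ by the right side of (4.6). Estimates (4.7), (4.8) and (4.10) then give (4.6). ∎

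**Corollary 4.6.** *Fix $n,r,d\ge1$. For almost every $\theta\in\Theta$, conditions (H1) and (H2) hold with $\ell=\ell_*+1$. Conditions (H1)–(H3) hold with this lead on a nonempty open subset of $\Theta$. In particular, this is so for $r=1$ and every $n$.*

**Proof.** Condition (H1) fails only on a proper algebraic set, since $d\ge1$. Condition (H2) holds outside such a set by Lemma 4.2(b), since $n\le rD^{\ell_*}$.

Conditions (H1) and (H3) together are open in the space of all parameters. Indeed, $F$ can be varied continuously with $\theta$, the inequality $\sum_iP_i^*\Pi P_i<\Pi$ persists, and $\Pi$ can be rescaled. It therefore suffices to verify them at one point of the closure of $\Theta$.

Let $\mathbf e_1,\dots,\mathbf e_n$ be the standard basis. Let $C\mathbf e_j=\mathbf e_{j+1}$ for $j<n$, and $C\mathbf e_n=0$. Take
$$f=-y+Cz^1+\mathbf e_1u^1,\qquad b=-x,\qquad\sigma_1=C^*x,\qquad\sigma_i=0\quad(i\ge2).$$
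The matrix $\mathbf A$ is skew-symmetric, so this point lies in the closure of $\Theta$. Define $F$ by $z^1=C^*\gamma$ and $u^1=\langle\mathbf e_1,\gamma\rangle$, with all other components zero. Then $Cz^1+\mathbf e_1u^1=\gamma$. The map $P_1(x,\gamma)=(C^*x,C^*\gamma)$ is nilpotent, and the other $P_i$ vanish. So (H3) holds with $\Pi=\sum_{j=0}^{n-1}(P_1^*)^jP_1^j$. ∎

**Remark 4.7.** The bound (4.6) can fail without (H3). For $n=r=d=\ell=1$, the system $f=x+y+u$, $b=x-y$, $\sigma=-z$ is monotone and satisfies (H1) and (H2). With $x_0=1$, the target $\eta=0$ forces $\mathbb EX_t=2^t$. We do not claim that (H3) is necessary in general. We also leave open whether nonlinear systems with general noise need the additional step in Corollary 4.6.
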